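# The Price of Short Relay Blocks in Deep Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a Rayleigh fast-fading network in which $K$ sources reach a $K$-antenna destination in $D$ hops, through layers of $K$ relays, and only the destination knows the fading. Compress-and-forward with coarse quantization is known to come within $K\log D+K$ of the cutset bound. This guarantee lets every relay process an unbounded block of symbols. We ask what remains of it when the relays process only $N$ symbols at a time.

We show that the gap stays logarithmic even for $N=1$. For fixed $K$ and $N$, random relay maps known to the destination achieve a gap of $(2K+1/N)\log D+O(\log\log D)$. We prove a matching converse for all offset-invariant relay maps, a class containing linear, dithered lattice and modulo relays. The converse extends to arbitrary relay maps if the code must tolerate arbitrary interference known at the destination. Under either restriction, recovering the coefficient $K$ requires block length at least $D^{1/2-o(1)}$, and block length $D$ suffices. Some restriction is needed: for $K=1$ we give an unrestricted map that does better.

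## I. Introduction

Suppose a message crosses $D$ hops of a wireless network, with $K$ single-antenna relays in each intermediate layer. If no relay can decode, the noise picked up at one hop travels on with the message. Quantize-map-and-forward [3] and noisy network coding [4] bound the resulting gap to the cutset bound by a multiple of $KD$. For Rayleigh fast fading known only at the destination, Kolte and Özgür [1] (see also [2]) reduced the gap to $K\log D+K$. They did so by making the quantization noise about $D$ times stronger than the channel noise. Computation alignment [5] removes the dependence on $D$, but it needs channel knowledge at the relays and long waits for matching channel states. Avoiding these costs is one of the arguments in [1] for compress-and-forward.

Yet the relays of [1] also wait, since they quantize and re-encode blocks whose length tends to infinity. How long must these blocks be? Earlier results point in opposite directions. Niesen, Fragouli and Tuninetti [6] studied relays of finite block length in cascades of discrete channels, where length $O(\log D)$ suffices for any rate below capacity. Their relays can decode, however. Amplify-and-forward needs no blocks at all, but the singular values of a product of fading matrices separate exponentially, and its loss at high SNR is linear in $D$ [7], [8].

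We show that relays of fixed block length $N$, using random maps known to the destination, achieve the gap

$$\left(2K+\tfrac1N\right)\log D+O(\log\log D).$$

A scalar quantizer followed by a lookup table is therefore enough for a logarithmic gap. The quantization rule of [1] has to change: up to logarithmic factors, we use quantization noise $D+D^2/N$ times the channel noise.

Our main result is that the coefficient $2K+1/N$ cannot be improved by any *offset-invariant* relay maps. These are maps whose increments have the same statistics around every input point. They may be analog, digital or a mixture of the two. The same bound holds for arbitrary maps in codes that tolerate arbitrary interference known at the destination. In both settings the gap of [1] requires a block length polynomial in the depth. We do not determine the gap for unrestricted maps without interference.

The converse rests on an effect of the random gains. In an analog system, a small displacement of size $r$ changes the law of the output by order $r^2$ in squared Hellinger distance. For a quantizer the change is of order $r$, the probability of crossing a cell boundary. We prove that after enough fading hops the growth is at most linear, whichever offset-invariant maps are used (Lemma 2). The channel noise must be nearly invisible at most layers, so displacements almost $D$ times larger must be nearly invisible too.

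Our quantizer is the Poisson functional representation of Li and El Gamal [9], and its analysis adapts the Poisson matching lemma of Li and Anantharam [10]. Liu and Li [11] used these tools for one-shot coding over networks. In our setting the sources and the destination still use long codes. The dependence of the quantizer's boundary on $N$ is the effect behind the spherical cubes of [12], and the merging of messages resembles Kingman's coalescent [13].

## II. Model and Preliminaries

### A. Model

The network is that of [1], with unit noise variance and $D\ge2$. Layer $0$ contains $K$ sources, layers $1,\dots,D-1$ contain $K$ relays each, and layer $D$ is a destination with $K$ antennas. At time $t$,

$$Y_i[t]=H_i[t]X_{i-1}[t]+Z_i[t],\qquad 1\le i\le D.$$

All entries of the $K\times K$ matrices $H_i[t]$ and of the vectors $Z_i[t]$ are independent $\mathcal{CN}(0,1)$ variables. Only the destination knows the $H_i[t]$.

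Time is divided into blocks of $N$ symbols. A relay that receives $y\in\mathbb C^N$ in one block transmits $f(y)\in\mathbb C^N$ in the next. We suppress this shift of the time index. The measurable maps $f$ may be random. They are independent across relays and blocks, independent of the source signals, fading and noise, and known to the destination. The sources and the destination may use random codes spanning any number of blocks. In every block, each node has expected energy at most $NP$.

A random map $f$ is **offset-invariant** if the law of the function

$$y\mapsto f(y+o)-f(o)$$

does not depend on $o\in\mathbb C^N$. Linear maps are offset-invariant. So is any periodic map applied after a dither that is uniform over a period, and so is the sum of such a map and a linear one. The period can be arbitrarily large. We write $C_N^{\rm inv}$ for the sum-capacity with offset-invariant maps. Any lower bound on it also applies when all maps are allowed.

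### B. Preliminaries

Logarithms are natural, and $c$ denotes an absolute constant that may change from line to line. Put

$$n=KN,\qquad \ell=2+\lceil\log(KD)\rceil,\qquad \Gamma=K\log(K\ell).$$

The cutset bound is $C(K,K)=\mathbb E\log\det(I+PHH^\dagger)$ [1]. It lies between $K\log P-K$ and $K\log(1+KP)$.

For densities $p,p'$, the squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|^2$ is jointly convex and is at most $D(p\|p')$. For $W\sim p$ and any function $p'\ge0$,

$$\Pr\{p'(W)<p(W)/4\}\le4\|\sqrt p-\sqrt{p'}\|^2, \tag{1}$$

because $(\sqrt p-\sqrt{p'})^2\ge p/4$ on this event.

For a random variable $A\ge0$, let $\operatorname{Ent}(A)=\mathbb E[A\log A]-\mathbb EA\log\mathbb EA$. The variational formula for relative entropy gives

$$\mathbb E[AB]\le\operatorname{Ent}(A)+\mathbb EA\cdot\log\mathbb Ee^{B}. \tag{2}$$

Gross's logarithmic Sobolev inequality [14] states that, for $G\sim\mathcal{CN}(0,\sigma^2I)$ and smooth real $h$,

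$$\operatorname{Ent}(h(G)^2)\le\sigma^2\,\mathbb E\|\nabla h(G)\|^2. \tag{3}$$

## III. Line Network

We begin with a heuristic count for $K=N=1$, which is not used in the proofs. Let each relay quantize with step $\Delta$ and send a random label for each cell. Noise moves the signal into another cell with probability about $1/\Delta$. This is much larger than the cost $1/\Delta^2$ of the ideal vector quantizer in [1]. To survive $D$ hops we need $\Delta\approx D$, which leaves $P/D^2$ cells.

There is a second loss. At each hop, two different labels land in the same cell with probability about $D^2/P$, and they then stay together. Only about $P/D^3$ messages remain distinct after $D$ hops, so the gap is $3\log D$. For general $K$ and fixed $N$, the same count gives $(P/D^2)^{KN}/D$ messages per block.

The line network also shows why the converse needs a hypothesis. With one relay per layer and no interference, taking logarithms turns the fading into an additive term.

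**Proposition 1.** *For $K=N=1$, a relay map that is not offset-invariant achieves the rate $\log P-\log(D\log 2D)-c$.*

*Proof.* Let $f(y)=e^ky$, with the integer $k$ chosen so that $\sqrt P/e<|f(y)|\le\sqrt P$. Choose $X_0$ in the same annulus, with $\log X_0$ uniform on the torus $\mathbb C/(\mathbb Z+2\pi\mathrm i\mathbb Z)$. On this torus,

$$\log Y_D=\log X_0+\sum_i\log H_i+S,\qquad S=\sum_i\log(1+\zeta_i),\qquad \zeta_i=\frac{Z_i}{H_iX_{i-1}}.$$

Given the earlier hops, $\zeta_i$ is circularly symmetric and $\Pr\{|\zeta_i|>a\}\le e^2/(Pa^2)$. For $a\le1/2$, the terms $\log(1+\zeta_i)\mathbf 1\{|\zeta_i|\le a\}$ are therefore martingale differences with variance at most $c\log(2+Pa^2)/P$. Let $|S|$ be the distance from $S$ to $0$ on the torus. Chebyshev's inequality and a union bound give

$$\Pr\{|S|>a\}\le cD\log(2+Pa^2)/(Pa^2).$$

Since the torus is bounded, integration gives $\mathbb E|S|\le c\sqrt{D\log(2D)/P}$. Finally,

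$$I(X_0;Y_D|H)\ge\log2\pi-h(S)\ge-2\log\mathbb E|S|-c.\qquad\blacksquare$$

## IV. Layered Network with Multiple Relays

**Theorem 1.** *For all $K,N\ge1$, $D\ge2$ and $P>0$,*

$$K\log\frac{P}{D^{1/(KN)}\,(D+D^2/N)}-c\Gamma\;\le\;C_N^{\rm inv}\;\le\;K\log\left(1+\frac{P}{D^{1/(KN)}\,(D/N)^2}\right)+c\Gamma. \tag{4}$$

*In particular, for fixed $K$ and $N$, uniformly in $P$ as $D\to\infty$,*

$$C_N^{\rm inv}=\Big[K\log P-\big(2K+\tfrac1N\big)\log D\Big]^++O(\log\log D).$$

Thus, for fixed $K$ and offset-invariant maps, a high-SNR gap of at most $K\log D+o(\log D)$ is achieved with $N=D$ and requires $N\ge D^{1/2-o(1)}$.

**Corollary 1.** *Suppose each relay also receives an additive interference sequence known only to the destination, and a code must meet its error and power constraints for every choice of these sequences. Then the sum-capacity over all relay maps of block length $N$ satisfies (4).*

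Sections IV-A and IV-B contain the estimates for the two bounds. Section IV-C chooses their parameters.

### A. Upper bound

Fix one block. The signals at a layer are $K\times N$ matrices, which we regard as vectors in $\mathbb C^n$. The fading $H_i$ acts column by column. Let $F_i$ be the joint map of the relays in layer $i$, and let $U_i=H_iX_{i-1}$. Then

$$U_{i+1}=H_{i+1}F_i(U_i+Z_i),\qquad W:=Y_D=U_D+Z_D,\qquad \mathbb E\|U_i\|^2\le nKP.$$

We call $\mathcal E=(H_1,F_1,\dots,F_{D-1},H_D)$ the *environment*, and a solution of this recursion a *run*. Runs considered together always share the environment.

Define $J=I(U_1;W|\mathcal E)$ and $\varepsilon_i=I(U_{i+1};W|U_i,\mathcal E)$. Given $\mathcal E$, a run is a Markov chain, so

$$J+\sum_{i=1}^{D-1}\varepsilon_i=I(U_D;W|\mathcal E)\le\Lambda:=n\log(1+KP). \tag{5}$$

Let $p_i(\cdot|u)$ be the density of $W$ given $U_i=u$ and $\mathcal E$, and let $\psi_i(u)=\sqrt{p_i(\cdot|u)}$. This is a unit vector in $L^2(\mathbb C^n)$. The function $\psi_i$ depends only on $(F_i,H_{i+1},\dots,H_D)$, so it is independent of $U_i$. With $\bar p$ the density of $W$ given $\mathcal E$, put

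$$\iota_i=\log\frac{p_i(W|U_i)}{\bar p(W)}.$$

Data processing gives $J\le\mathbb E\iota_i$ for every $i$.

**Use of offset invariance.** Given $o_i\in\mathbb C^n$, define for $k\ge i$

$$F_k'(y)=F_k(y+o_k)-F_k(o_k),\qquad o_{k+1}=H_{k+1}F_k(o_k).$$

Since $o_k$ is independent of $F_k$, the law of $(F'_k,H_{k+1})_{k\ge i}$ does not depend on $o_i$. If $(U_k)$ is a run, then $(U_k-o_k)$ is a run in this new environment. Hence a common shift of the starting points at layer $i$ leaves unchanged the joint law of the differences between runs and of the associated output densities, up to a common translation of $W$. We refer to this fact as *invariance*.

For $j\le k$, start two runs at $U_j=u$ and $U_j'=u+\delta$, and give them the same noise. Define

$$w_{j,k}(\delta)=\mathbb E\|\psi_k(U_k)-\psi_k(U'_k)\|^2\in[0,2].$$

By invariance this does not depend on $u$. For a *profile* $s\in[0,\infty)^N$, let $G_s$ have independent columns $\mathcal{CN}(0,s[t]I_K)$. A scalar $s$ denotes a constant profile. Put

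$$v_{j,k}(s)=\mathbb E\,w_{j,k}(G_s),\qquad v_j=v_{j,j},\qquad e_{j,k}=\sum_{i=j}^{k-1}\varepsilon_i .$$

Thus $v_j(r^2)$ measures how visible a displacement of size $r$ per coordinate at layer $j$ is to the destination.

**Lemma 1.** *Let $j\le k$.*

*(a) There is a probability measure $\mu_{j,k}$ on $\mathbb C^n$ such that*

$$v_{j,k}(s)=2\int\Big(1-e^{-\sum_ts[t]\|\xi[t]\|^2}\Big)\,\mu_{j,k}(d\xi).$$

*Hence $v_{j,k}$ is nondecreasing, concave and subadditive.*

*(b) A run started at any $U_j=u$ satisfies $\mathbb E\|\psi_k(U_k)-\psi_j(u)\|^2\le e_{j,k}$.*

*(c) $v_j\le v_{j,k}\le3v_j+6e_{j,k}$.*

*(d) $v_j(a)\le4\max(a,1)\,\varepsilon_j$ for scalar $a$ and $j<D$.*

*Proof.* (a) The function $1-w_{j,k}(\delta)/2=\mathbb E\langle\psi_k(U_k),\psi_k(U_k')\rangle$ is positive definite. It is continuous, as one sees by averaging over $u$ in a cube and using continuity of translation in $L^2$. By Bochner's theorem it equals $\int e^{2\mathrm i\operatorname{Re}\langle\xi,\delta\rangle}\mu_{j,k}(d\xi)$. Now average over $\delta=G_s$.

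(b) By invariance the left side does not depend on $u$, so we may average it over the actual law of $U_j$. Bounding Hellinger distance by relative entropy gives $I(U_k;W|U_j,\mathcal E)=e_{j,k}$.

(c) The density $p_j(\cdot|u)$ is the average of $p_k(\cdot|U_k)$ over the noise. Joint convexity gives the first inequality. The triangle inequality and (b) give the second.

(d) Start two runs at the same $u$ with independent noise. Their inputs to $F_j$ differ by a copy of $G_2$. By invariance and (b),

$$v_{j,j+1}(2)=\mathbb E\|\psi_{j+1}(U_{j+1})-\psi_{j+1}(U'_{j+1})\|^2\le4\varepsilon_j.$$

Now apply (c) and (a). $\blacksquare$

Part (d) allows $v_j(r^2)$ to grow like $r^2$. The next lemma improves this to linear growth.

**Lemma 2.** *Let $m=n\ell^3$. If $j+m\le D$ and $m^{-1/2}\le r\le D$, then*

$$v_j(r^2)\le\frac{c\,r}{\sqrt m}\left(m\varepsilon_j+e_{j,j+m}+e^{-\ell}\right).$$

*Proof.* For $r\le\sqrt m$ this follows from Lemma 1(d). For larger $r$, put $k=j+m$ and $V=v_{j,k}$. We show that doubling a displacement at most roughly doubles $V$.

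**Claim 1.** *For every profile $s$,*

$$V(4s)+e^{-\ell}\le2(1+2/\ell)\big(V(s)+e^{-\ell}\big).$$

Start three runs with common noise at $u$, $u+G_s$ and $u+2G_s$. For $j<i\le k$, let $s_i[t]$ be the squared norm of column $t$ of the difference between the values of $X_{i-1}$ in the first two runs. Given everything before $H_i$, the difference $\delta_i$ between their values of $U_i$ is distributed as $G_{s_i}$.

Define $s_i'$ in the same way for the last two runs, and $s_i''$ for the outer two. By invariance, $s_i'$ has the same law as $s_i$. Also $s_i''\le2s_i+2s_i'$. Lemma 1(a) therefore gives, for every such $i$,

$$V(4s)=\mathbb E\,v_{i,k}(s_i'')\le2\,\mathbb E\,v_{i,k}(2s_i). \tag{6}$$

We next find a layer at which replacing $s_i$ by $2s_i$ has little effect. The sequence

$$v_{j+1,k}(s_{j+1}),\ w_{j+1,k}(\delta_{j+1}),\ v_{j+2,k}(s_{j+2}),\ \dots,\ v_{k,k}(s_k),\ w_{k,k}(\delta_k)$$

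consists of successive conditional expectations of $\|\psi_k(U_k)-\psi_k(U_k')\|^2$. It is a martingale in $[0,2]$ with mean $V(s)$. Along it, the expectation of $x\log x$ is nondecreasing, and its total increase is at most $V(s)\log(2/V(s))$. Hence some $i\in\{j+1,\dots,k\}$ satisfies

$$\mathbb E\operatorname{Ent}\big(w_{i,k}(\delta_i)\,\big|\,s_i\big)\le\frac{V(s)}m\log\frac2{V(s)}\le\frac{\ell V(s)+e^{-\ell}}m. \tag{7}$$

Condition on $s_i$. Write $G_{s_i}$ as a standard Gaussian matrix $G$ with rescaled columns, and let $\chi=\|G\|^2$. Concavity and differentiation of the Gaussian density give

$$v_{i,k}(2s_i)-v_{i,k}(s_i)\le\frac{d}{d\lambda}v_{i,k}(\lambda s_i)\Big|_{\lambda=1}=\mathbb E\big[w_{i,k}(G_{s_i})(\chi-n)\,\big|\,s_i\big].$$

Since $\chi$ has the Gamma law of shape $n$, we have $\log\mathbb Ee^{\theta(\chi-n)}\le n\theta^2$ for $0<\theta\le1/2$. Apply (2) with $B=\theta(\chi-n)$ and $\theta=1/(n\ell)$. Averaging over $s_i$ and using (7), we obtain

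$$\mathbb E\,v_{i,k}(2s_i)\le V(s)+\frac{V(s)}\ell+\frac{\ell V(s)+e^{-\ell}}{\ell^2}.$$

Together with (6), this proves Claim 1.

Apply the claim $d=\lceil\log_2(r/\sqrt m)\rceil\le2\ell$ times, starting from the constant profile $m$. This gives

$$v_j(r^2)\le V(4^dm)\le e^4\,2^d\big(V(m)+e^{-\ell}\big).$$

By Lemma 1(c) and (d), $V(m)\le12m\varepsilon_j+6e_{j,k}$. $\blacksquare$

The next two lemmas turn invisible displacements into bounds on the information density. The first uses a single layer and will serve for large $N$.

**Lemma 3.** *With probability at least $1-12v_j(r^2)-2/\ell$,*

$$\iota_j\le n\log\Big(1+\frac{KP}{nr^2}\Big)+cn\log\ell .$$

*Proof.* Write $v=v_j(r^2)$ and $\sigma^2=nr^2$. Let $\bar\psi(u)$ be the average of $\psi_j(u+G_{r^2})$ over $G_{r^2}$. Then $\mathbb E\|\bar\psi(u)-\psi_j(u)\|^2\le v$. The spectral representation in Lemma 1(a) and the inequality $xe^{-2x}\le1-e^{-x}$ give

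$$\mathbb E\|\nabla\bar\psi(u)\|^2=\int4\|\xi\|^2e^{-2r^2\|\xi\|^2}\mu_{j,j}(d\xi)\le2v/r^2.$$

Let $\bar q(w|\hat u)$ be the average of $\bar\psi(\hat u+G_{\sigma^2})(w)^2$ over $G_{\sigma^2}$. Its integral over $w$ is at most one. Applying (3) for each $w$ and each environment gives

$$\mathbb E\int\bar q(w|0)\,\Phi\!\left(\frac{\bar\psi(G_{\sigma^2})(w)^2}{\bar q(w|0)}\right)dw\le2nv,\qquad \Phi(x)=x\log x-x+1 .$$

We have $\Phi\ge0$, and $\Phi(x)\ge nx$ for $x\ge e^{n+1}$. So the set on which the ratio exceeds $e^{n+1}$ has expected $\bar\psi^2$-mass at most $2v$.

Let $\hat U=U_j-G_{\sigma^2}$, with $G_{\sigma^2}$ independent of everything else. By (1), the preceding estimate and invariance, with probability at least $1-4v-8v$,

$$p_j(W|U_j)\le4\bar\psi(U_j)(W)^2\le4e^{n+1}\,\bar q(W|\hat U). \tag{8}$$

Let $g_0$ and $g_1$ be the densities of $\mathcal{CN}(0,\sigma^2I)$ and $\mathcal{CN}(0,\ell(\sigma^2+KP)I)$. Integrating first over $\hat U$ shows that

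$$\mathbb E\,\frac{g_1(\hat U)\,\bar q(W|\hat U)}{g_0(\hat U-U_j)\,\bar p(W)}\le1 .$$

Except with probability $2/\ell$, this ratio is at most $\ell$ and $\|\hat U\|^2\le\ell n(\sigma^2+KP)$. In that case

$$\frac{\bar q(W|\hat U)}{\bar p(W)}\le\ell\,\big(e\ell(1+KP/\sigma^2)\big)^n.$$

Combining this with (8) proves the lemma. $\blacksquare$

The second lemma uses the fact that two messages get a new chance to merge at every layer.

**Lemma 4.** *Let $\mathcal I$ be an interval of $M\ge\ell$ layers, ending at $b<D$, such that*

$$\sum_{i\in\mathcal I}\varepsilon_i+\frac1M\sum_{i\in\mathcal I}v_i(r^2)\le\eta .$$

*Put $\Delta^2=r^2(M/\ell)^{1/n}$. With probability at least $1-c(\eta+1/\ell)$,*

$$\iota_b\le n\log\Big(1+\frac{KP}{\Delta^2}\Big)+cn\log\ell .$$

*Proof.* Partition $\mathbb C^n$ into cubes of side $\Delta/\sqrt{2K}$. Two matrices in the same cube differ by at most $\Delta$ in the norm of each column. The cubes meeting the ball of radius $\sqrt{\ell nP}$ lie in the ball of radius $\sqrt{\ell nP}+\Delta\sqrt N$. A ball of radius $R$ has volume at most $(\pi eR^2/n)^n$, so the number of these cubes is at most

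$$Q=\big(4\pi e(1+K\ell P/\Delta^2)\big)^n .$$

Take $L=\lceil\ell Q\rceil$ runs with independent source signals and independent noise. A *partner* at layer $i$ is a run $l\ne1$ such that $X_{i-1}^{(l)}$ and $X_{i-1}^{(1)}$ lie in the same cube. At most $Q$ runs can be alone in one of the cubes counted above. By exchangeability and Markov's inequality, a partner exists with probability at least $1-Q/L-1/\ell\ge1-2/\ell$.

Call $i\in\mathcal I$ *good* if $v_i(r^2)\le2\eta$. At least $M/2$ layers are good. At each good layer where a partner exists, choose the partner $l$ of least index and perform the following trial.

Given the past, $U_i^{(l)}-U_i^{(1)}$ is distributed as $G_s$ for some profile $s\le\Delta^2$. Let $s'=\min(s,r^2)$ coordinatewise. The likelihood ratio of $G_{s'}$ to $G_s$ is at most $(\Delta^2/r^2)^n=M/\ell$. Toss a coin whose success probability is $\ell/M$ times this ratio, evaluated at $U_i^{(l)}-U_i^{(1)}$. The coin does not affect the runs. Given the past, it succeeds with probability exactly $\ell/M$. Given success, the difference is distributed as $G_{s'}$.

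By Markov's inequality, there are at least $M/4$ trials except with probability $4/\ell$. So the probability of no success is at most $4/\ell+e^{-\ell/4}\le8/\ell$.

Condition on the first success occurring at layer $i$, with partner $l$. This event is independent of $\psi_i$ and of the noise from $Z_i$ onward. Hence the conditional expectation of $\|\psi_i(U_i^{(1)})-\psi_i(U_i^{(l)})\|^2$ is at most $v_i(r^2)\le2\eta$. By Lemma 1(b), the vector $\psi$ of each run moves by at most $\eta$ in mean square between layers $i$ and $b$. All squared distances are at most $2$, so

$$\mathbb E\min_{l\ne1}\big\|\psi_b(U_b^{(1)})-\psi_b(U_b^{(l)})\big\|^2\le12\eta+16/\ell .$$

Let $W$ be the output of run 1. Given $\mathcal E$ and all the $U_b^{(l)}$, it has density $p_b(\cdot|U_b^{(1)})$. By (1), except with probability $c(\eta+1/\ell)$,

$$p_b(W|U_b^{(1)})\le4\sum_{l\ne1}p_b(W|U_b^{(l)}).$$

Given $\mathcal E$ and $W$, the sum has mean $(L-1)\bar p(W)$. It is therefore at most $\ell L\bar p(W)$ except with probability $1/\ell$. Outside these events $\iota_b\le\log(4\ell L)$, which gives the stated bound. $\blacksquare$

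### B. Achievability

Let $\varphi$ be the density of $\mathcal{CN}(0,qI_N)$, and write $\varphi_y=\varphi(\cdot-y)$. For each block, each relay draws a unit-rate Poisson process $\Pi=\{(a_j,T_j)\}$ on $\mathbb C^N\times(0,\infty)$. It gives each point an independent label $x_j\sim\mathcal{CN}(0,PI_N)$. On receiving $y$, it selects

$$j(y)=\arg\min_j\,T_j/\varphi_y(a_j)$$

and transmits $x_{j(y)}$. This map has the same law after any shift of its input, so it is offset-invariant. It also meets the power constraint.

The selected point $(a,T)$ has density $e^{-T/\varphi_y(a)}$. Thus $a\sim\varphi_y$, and $\tau=T/\varphi_y(a)$ is an independent unit exponential variable [9]. The quantizer therefore realizes the Gaussian test channel of [1] at block length $N$. Given the selected point, the others form a Poisson process on $\{(a',T'):T'>\tau\varphi_y(a')\}$.

**Lemma 5.** *(a) $\Pr\{j(y)=j(y')\}\le e^{-\|y-y'\|^2/(4q)}$.*

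*(b) For fixed $u$, $Z\sim\mathcal{CN}(0,I_N)$ and $\beta\ge2$,*

$$H\big(j(u+Z)\,\big|\,\Pi\big)\le\beta\Big(N/q+2\sqrt{N/q}\Big)+3\cdot2^{-\beta}.$$

*Proof.* (a) A point at $(a,T)$ is selected for both inputs with probability at most $\exp(-T/\min(\varphi_y(a),\varphi_{y'}(a)))$. Integrating over $(a,T)$ gives

$$\int\min(\varphi_y,\varphi_{y'})\le\int\sqrt{\varphi_y\varphi_{y'}}=e^{-\|y-y'\|^2/(4q)}.$$

(b) Put $y=u+Z$ and $\kappa=\|Z\|^2/q$. Order the points by $T_j/\varphi_u(a_j)$, and let $R$ be the rank of $j(y)$. It suffices to bound $H(R)$.

Let $\rho=\varphi_y(a)/\varphi_u(a)$. Given $Z$, $a$ and $\tau$, the variable $R-1$ is Poisson with mean $\tau\int(\rho\varphi_u-\varphi_y)^+$. By Pinsker's inequality, this integral is at most $(\rho-1)^++\sqrt{\kappa/2}$. Jensen's inequality now gives

$$\mathbb E[\log R\,|\,Z,a]\le(\log\rho)^++\sqrt{\kappa/2}.$$

Given $Z$, the variable $\log\rho$ is Gaussian with mean $\kappa$ and variance $2\kappa$. Its positive part has mean at most $\kappa+\sqrt{\kappa/\pi}$. Hence $\mathbb E\log R\le N/q+2\sqrt{N/q}$. Comparison with the distribution proportional to $k^{-\beta}$ gives

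$$H(R)\le\beta\,\mathbb E\log R+\log\sum_{k\ge1}k^{-\beta}\le\beta\,\mathbb E\log R+3\cdot2^{-\beta}.\qquad\blacksquare$$

Let the sources send independent $\mathcal{CN}(0,PI_N)$ vectors, and let the destination quantize each antenna as a relay would. Write $\hat Y_i$ for the $K$ indices selected at layer $i$. Here $\mathcal E$ consists of the fading $H$, the Poisson processes and the labels.

**Lemma 6.** $H(\hat Y_D|\mathcal E)\ge n\log(P/q)-\log D-cN\Gamma$.

*Proof.* Take two runs with independent source signals and noise. Let $B_i\subseteq[K]$ be the set of nodes or antennas in layer $i$ that select the same index in both runs, with $B_0=\emptyset$. Put $\theta=1-1/\ell$. Entropy is at least collision entropy, so Jensen's inequality gives

$$H(\hat Y_D|\mathcal E)\ge-\frac1\theta\log\mathbb E\Big[\Pr\{B_D=[K]\mid H\}^\theta\Big]. \tag{9}$$

*One hop.* Condition on $H$ and on $B_0,\dots,B_{i-1}$, and let $A=[K]\setminus B_{i-1}$. The transmissions of the two runs differ at the nodes of $A$ by independent $\mathcal{CN}(0,2PI_N)$ vectors. Let $H_i^{BA}[t]$ be the submatrix with rows $B$ and columns $A$. Lemma 5(a) and a Gaussian integral bound the conditional probability that $B_i\supseteq B$ by

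$$\pi_i(A,B)=\prod_{t=1}^N\det\Big(I+\frac P{2q}H_i^{BA}[t]H_i^{BA}[t]^\dagger\Big)^{-1}.$$

We have dropped the channel noise, which only increases the determinants.

Suppose $g=\min(|A|,|B|)\ge1$. By the Cauchy–Binet formula, each determinant is at least $(P/2q)^g|\det H'|^2$ for a fixed $g\times g$ submatrix $H'$. The variable $|\det H'|^2$ is a product of independent Gamma variables of shapes $1,\dots,g$. Their moments of order $-\theta$ are at most $\ell$ for shape $1$, and at most $1$ for the other shapes. Hence

$$\mathbb E\,\pi_i(A,B)^\theta\le\lambda^g,\qquad\lambda:=\big(\ell\,(2q/P)^\theta\big)^N .$$

*Summing over hops.* If $B_D=[K]$, there is a stretch of consecutive layers along which the sets start at $\emptyset$, end at $[K]$, and are nonempty proper subsets in between. Let their sizes be $b_0=0,b_1,\dots,b_d=K$. Take a union bound over the first layer of the stretch and over the sequence of sets. Since $x^\theta$ is subadditive and the hops are independent,

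$$\mathbb E\Big[\Pr\{B_D=[K]\mid H\}^\theta\Big]\le D\sum_{\text{sequences}}\lambda^{G},\qquad G=\sum_{i=1}^d\min(K-b_{i-1},b_i).$$

The identity $\min(K-b',b)=b-b'+\min(b',K-b)$ gives

$$G=K+\sum_i\min(b_{i-1},K-b_i).$$

Thus $G\ge K$. One of $b_{i-1}$ and $K-b_{i-1}$ is at least $K/2$, so adding the two expressions for $G$ also gives $2G\ge\sum_i\min(b_i,K-b_i)$. If $25K^2\lambda\le1$, it follows that

$$\lambda^G\le(25K^2\lambda)^K\prod_{i=1}^{d-1}(5K)^{-\min(b_i,K-b_i)}.$$

The sum of $(5K)^{-\min(|B|,K-|B|)}$ over nonempty proper subsets $B$ is at most $2(e^{1/5}-1)<1/2$. Summing over $d$, we conclude that

$$\mathbb E\Big[\Pr\{B_D=[K]\mid H\}^\theta\Big]\le2D(25K^2\lambda)^K.$$

This also holds when $25K^2\lambda>1$, since the right side then exceeds one. Substitute it in (9), and use $1/\theta\le2$ and $\theta^{-1}\log 2D\le\log D+3$. $\blacksquare$

### C. Proof of Theorem 1

*Lower bound.* Choose $q=\ell^2(D+D^2/N)$ and $\beta=2\ell$. Given $\mathcal E$, the indices at one layer determine the noiseless inputs of the next. The chain rule and Lemma 5(b) therefore give

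$$H(\hat Y_D|X_0,\mathcal E)\le KD\left[2\ell\Big(\frac N{\ell^2D}+\frac{2N}{\ell D}\Big)+3\cdot4^{-\ell}\right]\le6n .$$

The blocks form a memoryless multiple access channel from the $K$ sources to $(\hat Y_D,\mathcal E)$. With independent inputs, it supports the sum-rate $I(X_0;\hat Y_D|\mathcal E)/N$. By Lemma 6 this is at least

$$K\log(P/q)-\frac{\log D}N-c\Gamma,$$

which gives the lower bound in (4).

*Upper bound.* Put $P_0=D^{1/n}(D/N)^2$. The end-to-end channel is memoryless across blocks. By Fano's inequality, it suffices to prove for every block that

$$J\le n\log(1+P/P_0)+cN\Gamma. \tag{10}$$

Two cases are immediate. If $D<8m$, then $P_0\le(K\ell)^c$, and (10) follows from $J\le\Lambda$. If $\sum_i\varepsilon_i>3n\ell$, then (5) gives $J\le n\log(1+P/D^3)$, and $P_0\le D^3$.

Assume now that $D\ge8m$ and $\sum_i\varepsilon_i\le3n\ell$. Choose

$$r=\frac{D}{n\ell^2\sqrt m},\qquad\text{so that}\qquad r^2=\frac{D^2}{n^3\ell^7}.$$

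This $r$ lies in the range of Lemma 2. Summing that lemma over $j$ gives

$$\sum_{j=1}^{D-m}v_j(r^2)\le\frac{cr}{\sqrt m}\big(6mn\ell+De^{-\ell}\big)\le\frac{cD}\ell. \tag{11}$$

Suppose first that $N\ge\ell$. By (11), some $j$ has $v_j(r^2)\le c/\ell$. Apply Lemma 3 there and put $P_1=nr^2$. Since $D^{1/n}\le e$, we have $P_1\ge P_0/(K\ell)^c$.

Suppose next that $N<\ell$. Put $M=\lfloor D/(n\ell^2)\rfloor\ge8\ell$. The set $\{1,\dots,D-m\}$ contains at least $n\ell^2/2$ disjoint intervals of length $M$, and they cover at least $D/2$ layers. Averaging over them and using (11), we find one that satisfies the hypothesis of Lemma 4 with $\eta=c/\ell$. Apply that lemma and put $P_1=r^2(M/\ell)^{1/n}$. Since $N<\ell$, we again have $P_1\ge P_0/(K\ell)^c$.

In both cases $P_1\le D^3$, and some information density $\iota=\iota_i$ satisfies

$$\Pr\{\iota>\tau_0\}\le c/\ell,\qquad\tau_0=n\log(1+KP/P_1)+cn\log\ell .$$

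It remains to control the exceptional event. Let $g$ be the density of $\mathcal{CN}(0,(1+KP)I_n)$. Since $p_i\le\pi^{-n}$,

$$\iota\le\Lambda+\frac{\|W\|^2}{1+KP}+\log\frac{g(W)}{\bar p(W)}\le\Lambda+\frac{\|W\|^2}{1+KP}+\frac{g(W)}{\bar p(W)}.$$

The last two terms are nonnegative and have total mean at most $n+1$. Also $\Lambda-\tau_0\le n\log\max(1,P_1)\le3n\ell$. Therefore

$$J\le\mathbb E\iota\le\tau_0+\frac c\ell\cdot3n\ell+n+1,$$

which proves (10). $\blacksquare$

*Proof of Corollary 1.* A shift of the input does not change the law of the maps in Section IV-B, and the destination knows the shifted maps. So the lower bound holds under every interference.

For the upper bound, fix a code. For each relay and block, draw the interference $S$ independently and uniformly from the cube $[-B,B)^{2N}$. Replace the relay map $f$ by

$$f^B(y)=f\big((y+S)\bmod[-B,B)^{2N}\big).$$

This map is offset-invariant, and its expected energy is the average of $\mathbb E\|f\|^2$ over the cube.

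To bound that energy, let $Y$ be the relay's input under the original code with no interference. It is independent of $f$, and $\mathbb E\|f(Y+o)\|^2\le NP$ for every $o$. Integrate over $o$ in the cube of half-side $B+\sqrt B$, and restrict to the event $\|Y\|\le\sqrt B$. This shows that the expected energy of $f^B$ is at most $NP(1+o(1))$ as $B\to\infty$.

The new code without interference behaves exactly like the original code with interference $S$, unless some relay input plus its interference leaves the cube. These inputs have bounded second moments and are independent of their own interference, so this event has probability tending to zero. Apply (10) and Fano's inequality to the new code, and let $B\to\infty$. $\blacksquare$

*Remark.* The upper bound uses only that the layer maps $F_i$ are independent and offset-invariant. It therefore also holds when the relays in a layer cooperate through such a map.

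## V. Concluding Remarks

A gap logarithmic in depth does not require long blocks at the relays. For offset-invariant maps, and for codes that tolerate arbitrary known interference, a fixed block length $N$ costs $(2K+1/N)\log D$ at high SNR, up to $O(\log\log D)$. The term $2K\log D$ comes from protecting the signal against noise at cell boundaries. The term $(\log D)/N$ comes from messages merging along the way.

Two questions remain open. In these two settings, the block length needed to recover the coefficient $K$ is located only between $D^{1/2-o(1)}$ and $D$. For unrestricted maps without interference, Proposition 1 lowers the coefficient when $K=1$ by exploiting the fact that complex scalars commute with the fading. We do not know how much such maps can save when $K\ge2$.
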